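# Minimax-Optimal Fast Rates for Offline Q-Learning with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline Q-learning in tabular finite-horizon Markov decision processes with Kullback–Leibler (KL) regularization. Hao, Jiang and Qiu (2026) showed that pessimistic Q-learning finds an $\epsilon$-optimal policy from $\widetilde O(\eta H^7SAC_\eta^\star/\epsilon)$ transitions. We reduce this to the minimax order $\eta H^4SAC_\eta^\star/\epsilon$ with model-free algorithms that read the data once and use no confidence bonus. Our first algorithm, KL-regularized Increment Q-Learning (KLIQ), has expected suboptimality at most $4(\eta\vee1)H^3SAC_\eta^\star/K$ for every number $K$ of trajectories. Our second algorithm, KL-regularized Multiscale Q-Learning (KLMQ), also covers strong regularization and has a high-probability guarantee. With a matching lower bound, these results determine the sample complexity in the fast-rate regime up to a universal constant when $\eta\ge(\log H)/H$, and up to a factor $\log H$ for every $\eta>0$.

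## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from logged trajectories that may cover some actions poorly. If the objective includes a KL penalty toward a reference policy, the loss is locally quadratic in the estimation error. The sample size needed for accuracy $\epsilon$ can then scale as $1/\epsilon$ instead of $1/\epsilon^2$. For bandits, this fast rate is understood up to logarithmic factors (Zhao et al., 2025; Ji et al., 2026).

The sequential problem is less settled. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Let $1/\eta$ be the weight of the penalty and $C_\eta^\star$ the single-policy concentrability coefficient. Hao et al. (2026) gave the first fast rates for Q-learning in this model. Their strongest result (their Theorem 4.1) states that, given $K$ trajectories, their algorithm KLPQ satisfies
$$
\operatorname{SubOpt}(\widehat\pi)\le c\,\frac{\eta H^6SAC_\eta^\star}{K}\,\log^3\!\Big(\frac{SAKH}{\delta}\Big)(1+\log K)\tag{1}
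$$
with probability at least $1-\delta$. Liu (2026b) then studied a model-based method in discounted MDPs. It has the optimal horizon dependence, up to logarithms, for independent transitions and $\eta\le1/(1.4H)$. For general $\eta$, his bounds either lose a factor $H$ or require a burn-in at each relevant state-action pair. We therefore ask:

> *Can offline Q-learning attain the minimax fast rate under KL regularization?*

There are three obstacles. First, the usual learning rate $(H+1)/(H+n)$ effectively keeps only a $1/H$ fraction of the samples. Second, confidence bonuses accumulate along a trajectory before they are squared, and they bring logarithmic factors. Third, state-action pairs with fewer than $H$ visits cannot be ignored when $\eta$ is small. We overcome these obstacles with two new algorithms. Our contributions are as follows.

- We introduce KLIQ, which learns the Q-function as a sum of $H$ small increments, using the learning rate $1/(n+\eta)$. It needs $O(SAH)$ memory and has expected suboptimality at most $4(\eta\vee1)H^3SAC_\eta^\star/K$.

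- We extend it to KLMQ, which learns rarely visited pairs on coarser time scales. For all $\eta>0$ and $K\ge1$, with probability at least $1-\delta$,
$$
\operatorname{SubOpt}(\widehat\pi)\le c\,\frac{\eta H^3SAC_\eta^\star}{K}\Big(1+\frac{\log H}{1+\eta H}\Big)\log\frac e\delta .
$$
Under the same assumption as (1), this saves a factor $H^3$ and all logarithms in $S$, $A$ and $K$.

- We prove that every algorithm has worst-case expected suboptimality $\Omega(\min\{\eta H^3SAC_\eta^\star/K,\ \eta H^2,\ 1/\eta\})$. To our knowledge, this gives the first characterization of the offline fast rate for KL-regularized MDPs up to universal constants, by any method.

### 1.1 Related Work

**Offline RL.** Pessimism permits learning under single-policy concentrability (Rashidinejad et al., 2021; Xie et al., 2021). Without regularization, Li et al. (2024) obtain the minimax rate up to logarithms with a model-based method, and Shi et al. (2022) obtain it for small $\epsilon$ with Q-learning. KLMQ sets sample quotas from held-out counts, as Li et al. do. Our lower bound uses the waiting-state device of Domingues et al. (2021).

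**Fast Rates in KL-Regularized Learning.** Liu (2026a) determines the rate with a generative model up to logarithms, and Liu (2026b) proves an offline lower bound for discounted MDPs. The latter paper bounds suboptimality by applying the Donsker–Varadhan inequality to trajectory laws, for Bellman residuals of one sign. Lemma A.1(ii) uses the same step for signed residuals, which we then control through an exponential moment, as in PAC-Bayesian analysis (Catoni, 2007).

**Q-Learning.** The learning rate $(H+1)/(H+n)$ comes from Jin et al. (2018). Targets built from differences of successive values appear in speedy Q-learning (Azar et al., 2011), momentum Q-learning (Ménard et al., 2021) and mirror descent value iteration (Vieillard et al., 2020; Kozuno et al., 2022). Our increment recursion is a finite-horizon form of the last of these. Müller and Cayci (2024) relate the natural policy gradient flow to the path of regularized optima, which our recursion follows. Adding a constant to a denominator to obtain a one-sided exponential moment is the idea of implicit exploration (Neu, 2015; Gabbianelli et al., 2024).

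### 1.2 Notation

Let $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The letter $c$ denotes a universal constant that may change between occurrences. The symbols $\mathbb E$ and $\|\cdot\|_p$ denote expectation and $L^p$ norm over the dataset.

## 2 Problem Setup

We use the model of Hao et al. (2026).

### 2.1 Finite-Horizon KL-Regularized MDPs

**Markov Decision Process.** The MDP has initial distribution $\rho$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. A *path* is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$. For a Markov policy $\pi$, let $P^\pi$ be the law of its path and $d_h^\pi$ the law of $(s_h,a_h)$. We write $\mathbb E_\pi$ for expectation over $\tau\sim P^\pi$ with the dataset held fixed.

**Regularized Bellman Optimality.** Given a reference policy $\pi^{\rm ref}$ and $\eta>0$, the objective is
$$
J_\eta(\pi)=\mathbb E_\pi\sum_{h=1}^H\Big(r_h(s_h,a_h)-\frac1\eta\log\frac{\pi_h(a_h\mid s_h)}{\pi_h^{\rm ref}(a_h\mid s_h)}\Big).
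$$
For a table $Q$, define
$$
F_h(Q)(s)=\frac1\eta\log\sum_a\pi_h^{\rm ref}(a\mid s)e^{\eta Q(s,a)},\qquad
G_h(Q)(a\mid s)=\pi_h^{\rm ref}(a\mid s)e^{\eta(Q(s,a)-F_h(Q)(s))}.
$$
By the Gibbs variational principle, $F_h(Q)(s)$ is the maximum of $\langle\pi,Q(s,\cdot)\rangle-\eta^{-1}\mathrm{KL}(\pi\|\pi_h^{\rm ref}(\cdot\mid s))$ over action distributions $\pi$, attained at $G_h(Q)(\cdot\mid s)$. The optimal policy is $\pi_h^\star=G_h(Q_h^\star)$, where
$$
V_{H+1}^\star=0,\qquad Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star,\qquad V_h^\star=F_h(Q_h^\star),
$$
and $0\le Q_h^\star\le H$ (Geist et al., 2019; Hao et al., 2026, Proposition 2.1).

### 2.2 Offline Learning and Data Coverage

**Offline Data.** The learner receives $K$ independent trajectories of an unknown behavior policy $\mu$. Sample complexity refers to the number $T=KH$ of transitions. The loss is $\operatorname{SubOpt}(\pi)=J_\eta(\pi^\star)-J_\eta(\pi)$.

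**Assumption 2.1 (Single-policy concentrability).** For some $C_\eta^\star\ge1$ and all $(h,s,a)$, we have $d_h^{\pi^\star}(s,a)\le C_\eta^\star d_h^\mu(s,a)$.

Our upper bounds depend on coverage only through
$$
\Sigma^\pi:=\sum_{h,s,a}\frac{d_h^\pi(s,a)}{1+Kd_h^\mu(s,a)}.
$$
This quantity is always finite, and Assumption 2.1 gives $\Sigma^{\pi^\star}\le HSAC_\eta^\star/K$.

## 3 KL-Regularized Increment Q-Learning

KLIQ introduces the reward in $H$ equal installments. With exact expectations and zero initial values, the recursion
$$
Q_h^i=Q_h^{i-1}+\frac{r_h}H+\mathbb P_h\big(V_{h+1}^i-V_{h+1}^{i-1}\big),\qquad V_h^i=F_h(Q_h^i)
$$
solves the regularized MDP with reward $(i/H)r$ in round $i$. In particular, $Q^H=Q^\star$. KLIQ learns each increment by a Q-learning update, whose targets lie in $[0,1]$ instead of $[0,H]$.

Round $i$ at step $h$ can begin as soon as round $i$ at step $h+1$ has ended. We therefore divide the data into $2H-1$ blocks and let step $h$ perform round
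$$
i_h:=t-H+h
$$
during block $t$. Step $h$ is called *live* in block $t$ if $i_h\in[H]$. Every step thus learns from more than half of the blocks, and each target function is computed from earlier blocks.

**Algorithm 1: KL-Regularized Increment Q-Learning (KLIQ)**

1. Set $B=\lfloor K/(2H-1)\rfloor$, $Q_h^0=0$, $V_h^0=0$ and $V_{H+1}^i=0$ for all $h,i$.
2. For $t=1,\dots,2H-1$:
   - Reset the tables $W_h$ and $N_h$ to zero.
   - Read the next $B$ trajectories. For each transition $(s,a,s')$ at a live step $h$, increase $N_h(s,a)$ by one, set $\alpha=1/(N_h(s,a)+\eta)$, and update
   $$W_h(s,a)\leftarrow(1-\alpha)W_h(s,a)+\alpha\Big(\frac{r_h(s,a)}H+V_{h+1}^{i_h}(s')-V_{h+1}^{i_h-1}(s')\Big).$$
   - For each live $h$, set $Q_h^{i_h}=Q_h^{i_h-1}+W_h$ and $V_h^{i_h}=F_h(Q_h^{i_h})$.
3. Output $\widehat Q_h=Q_h^H$ and $\widehat\pi_h=G_h(\widehat Q_h)$.

Only the current Q-table and the last two value tables are kept at each step. KLIQ therefore uses $O(SAH)$ memory and $O(T+SAH^2)$ operations.

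**Theorem 3.1.** *For all $\eta>0$ and $K\ge1$, and every Markov policy $\pi$, the output of Algorithm 1 satisfies*
$$
\mathbb E\operatorname{SubOpt}(\widehat\pi)\le2\operatorname{SubOpt}(\pi)+4(\eta\vee1)H^2\,\Sigma^\pi .
$$
*In particular, under Assumption 2.1,*
$$
\mathbb E\operatorname{SubOpt}(\widehat\pi)\le\frac{4(\eta\vee1)H^3SAC_\eta^\star}K .
$$

**Remark 3.1.** After $n$ visits, $W_h(s,a)$ is the sum of the targets divided by $n+\eta$. This shrinkage is a mild form of pessimism, of order $1/n$. It does not make $\widehat Q$ a lower confidence bound, and the proof does not need one.

**Remark 3.2.** Assumption 2.1 requires $\mu$ to cover every action in the support of $\pi^{\rm ref}$ at states reached by $\pi^\star$. The first inequality of Theorem 3.1 is informative as soon as some near-optimal policy is covered.

## 4 KL-Regularized Multiscale Q-Learning

The bound for KLIQ stops improving when $\eta$ falls below one. A pair with far fewer than $H$ visits is absent from most blocks, and so loses most of its increments. KLMQ lets such a pair combine $\ell$ consecutive rounds into a *window*. The pair estimates an average increment during one window and adds it to its Q-value in $\ell$ installments. Each round then still changes the values by at most one.

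**Algorithm 2: KL-Regularized Multiscale Q-Learning (KLMQ)**

1. Given $p\ge1$, set $\theta=8p(\eta+1/H)$, $\Lambda=128p\log(2H)$ and $B=\lfloor K/(3H)\rfloor$.
2. Read $HB$ *pilot* trajectories. For each triple $(h,s,a)$, let $\widehat n$ be its number of pilot visits, and let $\ell$ be the smallest number in $\{1,2,4,\dots\}\cap[H]$ with $\ell\widehat n\ge H\Lambda$. If $\ell$ exists, call the triple *active* and give it the quota $q=\lceil\ell\widehat n/(4H)\rceil$.
3. Set all of $Q_h^0,V_h^0,V_{H+1}^i,W_h,\widetilde W_h,N_h$ to zero.
4. For $t=1,\dots,2H-1$:
   - Read the next $B$ trajectories. For each transition $(s,a,s')$ of an active triple at a live step $h$, put $j=\lfloor i_h/\ell\rfloor$. If $j\ge1$ and $N_h(s,a)<q$, increase $N_h(s,a)$ by one and update
   $$\widetilde W_h(s,a)\leftarrow\widetilde W_h(s,a)+\frac1{q+\ell\theta}\Big(\frac{r_h(s,a)}H+\frac{V_{h+1}^{j\ell}(s')-V_{h+1}^{(j-1)\ell}(s')}\ell\Big).$$
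   - For each active triple with $h$ live and $\ell$ dividing $i_h+1$, set $W_h(s,a)\leftarrow\widetilde W_h(s,a)$, and reset $\widetilde W_h(s,a)$ and $N_h(s,a)$ to zero.
   - For each live $h$, set $Q_h^{i_h}=Q_h^{i_h-1}+W_h$ and $V_h^{i_h}=F_h(Q_h^{i_h})$.
5. Output $\widehat Q_h=Q_h^H$ and $\widehat\pi_h=G_h(\widehat Q_h)$.

For each step and each power of two $\ell\le H$, it suffices to keep the value tables at the last two multiples of $\ell$. KLMQ therefore uses $O(SAH+SH\log H)$ memory and $O(T+SAH^2)$ operations. Define
$$
\varphi:=1+\frac{\log H}{1+\eta H}.
$$

**Theorem 4.1.** *For all $\eta>0$, $K\ge1$ and $p\ge1$, the output of Algorithm 2 satisfies*
$$
\|\operatorname{SubOpt}(\widehat\pi)\|_p\le c\,p\,\varphi\,\eta H^2\,\Sigma^{\pi^\star}.
$$
*Under Assumption 2.1, the choice $p=1$ gives $\mathbb E\operatorname{SubOpt}(\widehat\pi)\le c\varphi\eta H^3SAC_\eta^\star/K$. For $\delta\in(0,1)$, the choice $p=\log(e/\delta)$ gives, with probability at least $1-\delta$,*
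$$
\operatorname{SubOpt}(\widehat\pi)\le c\,\varphi\,\frac{\eta H^3SAC_\eta^\star}K\log\frac e\delta .
$$

The next theorem applies to all learners, regardless of their memory or computation.

**Theorem 4.2.** *There is a universal $c_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge3$, $C\ge4$, $\eta>0$ and $K\ge1$. For every learner, there is an instance with uniform $\pi^{\rm ref}$ that satisfies Assumption 2.1 with $C_\eta^\star=C$, on which*
$$
\mathbb E\operatorname{SubOpt}(\widehat\pi)\ge c_0\min\Big\{\frac{\eta H^3SAC}K,\ \eta H^2,\ \frac1\eta\Big\}.
$$

**Minimax Sample Complexity.** For these parameters, let $T^\star(\epsilon)$ be the least number of transitions with which some learner guarantees expected suboptimality at most $\epsilon$. If $\epsilon<c_0\min\{\eta H^2,1/\eta\}$, the two theorems give
$$
c_0\,\frac{\eta H^4SAC}\epsilon\ \le\ T^\star(\epsilon)\ \le\ c\,\varphi\,\frac{\eta H^4SAC}\epsilon .
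$$
We have $\varphi\le2$ whenever $\eta\ge(\log H)/H$. The power $H^4$ corresponds to the power $H^3$ in the discounted results of Liu (2026a,b), since a time-inhomogeneous MDP has $HSA$ transition distributions instead of $SA$.

**Effect of Regularization Strength.** The two restrictions on $\epsilon$ delimit the fast-rate regime. If $\epsilon\ge\eta H^2/8$, the reference policy is already $\epsilon$-optimal (see Appendix C.2). If $\epsilon\gg1/\eta$, even bandits have minimax sample complexity of order $1/\epsilon^2$ (Ji et al., 2026). Our upper bounds remain valid there, but we do not claim that they are tight.

## 5 Theoretical Analysis

This section outlines the upper bounds. Complete proofs of all three theorems are in the appendix. Put $\widehat V_h=F_h(\widehat Q_h)$ and $\widehat V_{H+1}=0$. Define the Bellman residual and its sum along a path by
$$
\xi_h:=\widehat Q_h-r_h-\mathbb P_h\widehat V_{h+1},\qquad X(\tau):=\sum_{h=1}^H\xi_h(s_h,a_h).
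$$

### 5.1 Analysis for KLIQ

**Proof Sketch of Theorem 3.1.** Lemma A.1 gives the deterministic inequality
$$
\operatorname{SubOpt}(\widehat\pi)\le-2\,\mathbb E_{\pi^\star}X+\eta^{-1}\mathbb E_{\pi^\star}\big[e^{2\eta X}-1\big].
$$
The law of the path does not depend on the data, so we can study one fixed path at a time. The targets telescope, which makes $X$ a sum of fresh estimation errors. Our learning rate ensures $\mathbb Ee^{2\eta X}\le1$, and hence the second term has nonpositive mean. The mean of the first term is twice the shrinkage bias.

### 5.2 Analysis for KLMQ

**Proof Sketch of Theorem 4.1.** Lemma C.1 writes each residual as martingale noise minus a nonnegative bias. The noise variances add across steps and contribute order $\eta H^2\Sigma^{\pi^\star}$. For $p=1$, a triple with $n$ expected visits has bias of order $H(\eta H+\log 2H)/(1+n)$.

When $\eta H\ge1$, charging the bias linearly is enough. When $\eta H<1$, we must gain a further factor $\eta H$. We do so by discounting each path according to the bias it can accumulate, and bounding the discarded part using $Q_h^\star-\widehat Q_h\le H$.

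## 6 Conclusion

Learning value increments allows single-pass Q-learning to attain the minimax fast rate for offline KL-regularized MDPs, with no burn-in and no confidence bonus. The upper and lower bounds agree up to a universal constant when $\eta\ge(\log H)/H$. For smaller $\eta$, it remains open whether the remaining factor, at most $1+\log H$, can be removed.

---

# Appendix

## A Supporting Lemmas

We use the following standard facts.

- **(F1)** (Donsker–Varadhan.) $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.
- **(F2)** Let $Y\in[0,1]$ have mean $y$. Then $\log\mathbb Ee^{xY}\le y(e^x-1)\le xy/(1-x/2)$ for $0\le x<2$. Also $\log\mathbb Ee^{x(Y-y)}\le x^2/8$ for all real $x$.
- **(F3)** If $N\sim\mathrm{Bin}(k,d)$, then $\mathbb E\frac1{N+1}\le\frac1{(k+1)d}$, $\Pr(N<kd/2)\le e^{-kd/8}$ and $\Pr(N>2kd)\le e^{-kd/3}$.
- **(F4)** Let $p\ge1$. If $\mathbb Ee^{\lambda M}\le e^{\lambda^2u/8}$ for all real $\lambda$, then $\|M\|_p^2\le cpu$. If $\mathbb Ee^{\lambda M}\le1$ for some $\lambda>0$, then $\|M_+\|_p\le p/\lambda$.
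- **(F5)** The function $\psi(x):=e^x-1-x$ satisfies $\psi(x)\le\frac12x^2(1\vee e^x)$. On $(-\infty,0]$ it is nonincreasing and 1-Lipschitz.

Along a path, we abbreviate $\xi_h(s_h,a_h)$ to $\xi_h$, and likewise for other tables.

**Lemma A.1.** *Let $\widehat Q_h\ge0$ be arbitrary tables. Put $\widehat\pi_h=G_h(\widehat Q_h)$, define $\widehat V,\xi,X$ as in Section 5, and let $D=\mathbb E_{s\sim\rho}[V_1^\star(s)-\widehat V_1(s)]$. For every Markov policy $\pi$:*

*(i) $\eta\operatorname{SubOpt}(\pi)=\mathrm{KL}(P^\pi\|P^{\pi^\star})$.*

*(ii) $\eta\operatorname{SubOpt}(\widehat\pi)\le2\eta D+\mathbb E_{\pi^\star}[e^{2\eta X}-1]$.*

*(iii) $D\le\operatorname{SubOpt}(\pi)-\mathbb E_\pi X$.*

*(iv) If $1=g_0\ge g_1\ge\dots\ge g_H\ge0$, and each $g_h$ is a function of $(s_1,a_1,\dots,s_h,a_h)$, then*
$$
D\le\mathbb E_{\pi^\star}\Big[-\sum_hg_h\xi_h+H(1-g_H)\Big].
$$

*Proof.* If $J_\eta(\pi)=-\infty$, both sides of (i) are infinite and (iii) is trivial. Assume otherwise. On the support of $\pi^{\rm ref}$,
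$$
\frac1\eta\log\frac{\widehat\pi_h}{\pi_h^{\rm ref}}=\xi_h+r_h+\mathbb P_h\widehat V_{h+1}-\widehat V_h .
$$
Sum over $h$ and take $\mathbb E_\pi$. The value terms telescope, and the definition of $J_\eta$ gives
$$
\operatorname{SubOpt}(\pi)=D+\mathbb E_\pi X+\eta^{-1}\mathrm{KL}(P^\pi\|P^{\widehat\pi}).\tag{2}
$$
Taking $\widehat Q=Q^\star$ proves the known identity (i). Dropping the KL term proves (iii).

With $\pi=\widehat\pi$, equation (2) reads $\operatorname{SubOpt}(\widehat\pi)=D+\mathbb E_{\widehat\pi}X$. By (F1) and (i),
$$
2\eta\operatorname{SubOpt}(\widehat\pi)\le2\eta D+\eta\operatorname{SubOpt}(\widehat\pi)+\log\mathbb E_{\pi^\star}e^{2\eta X}.
$$
Rearranging and using $\log x\le x-1$ proves (ii).

For (iv), let $D_h=V_h^\star-\widehat V_h$ and $\Delta_h=Q_h^\star-\widehat Q_h$. The Gibbs variational principle gives $D_h(s)\le\sum_a\pi_h^\star(a\mid s)\Delta_h(s,a)$. Moreover, $\Delta_h=\mathbb P_hD_{h+1}-\xi_h$ and $\Delta_h\le H$. Hence
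$$
\mathbb E_{\pi^\star}[g_{h-1}D_h]\le\mathbb E_{\pi^\star}[g_{h-1}\Delta_h]
\le\mathbb E_{\pi^\star}\big[g_h(D_{h+1}-\xi_h)+H(g_{h-1}-g_h)\big].
$$
Summing over $h$, with $D_{H+1}=0$, proves (iv). ∎

**Lemma A.2.** *In both algorithms, every target at step $h$ and every increment $V_h^i-V_h^{i-1}$ lies in $[0,(H-h+1)/H]$. Consequently, $\widehat Q_h\ge0$ and $0\le r_h+\mathbb P_h\widehat V_{h+1}\le H$.*

*Proof.* Use backward induction on $h$, starting from $V_{H+1}^i=0$. A target is $r_h/H$ plus an average of increments at step $h+1$, so it lies in the stated interval. Each entry of $W_h$ is a nonnegative combination of targets with total weight at most one, so it lies there too. Since $F_h$ is monotone and commutes with adding constants, the same holds for $V_h^i-V_h^{i-1}$. Summing the $H$ increments gives the last claim. ∎

## B Proofs for Algorithm 1

### B.1 Lemma for Theorem 3.1

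**Lemma B.1.** *For every fixed path $\tau$, we have $\mathbb Ee^{2\eta X(\tau)}\le1$. For every $(h,s,a)$,*
$$
\mathbb E[-\xi_h(s,a)]\le\frac{2(\eta\vee1)H^2}{1+Kd_h^\mu(s,a)} .
$$

*Proof.* Let $W_h^i$ be the table added in round $i$, and put
$$
y_h^i:=r_h/H+\mathbb P_h(V_{h+1}^i-V_{h+1}^{i-1})\in[0,1].\tag{3}
$$
Since $\sum_{i=1}^Hy_h^i=r_h+\mathbb P_h\widehat V_{h+1}$, we have $\xi_h=\sum_{i=1}^H(W_h^i-y_h^i)$.

Let $\mathcal G_{t,h}$ be generated by all blocks before $t$ and by the prefixes $(s_1,a_1,\dots,s_h,a_h)$ of all trajectories in block $t$. These $\sigma$-fields increase in the lexicographic order of $(t,h)$.

Suppose that step $h$ performs round $i$ in block $t$. Then $W_h^i$ is measurable with respect to every later $\sigma$-field in this order. Fix $(s,a)$, and let $N$ be its number of visits at step $h$ in this block. Step $h+1$ finished round $i$ in block $t-1$ (or $V_{h+1}=0$), so $N$, $V_{h+1}^i$ and $V_{h+1}^{i-1}$ are $\mathcal G_{t,h}$-measurable.

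By the Markov property, conditionally on $\mathcal G_{t,h}$, the $N$ targets are independent with mean $y=y_h^i(s,a)$. They lie in $[0,1]$, and $W=W_h^i(s,a)$ is their sum divided by $N+\eta$. If $N\ge1$, apply (F2) with $x=2\eta/(N+\eta)$. Since $x/(1-x/2)=2\eta/N$, we obtain
$$
\mathbb E\big[e^{2\eta(W-y)}\mid\mathcal G_{t,h}\big]\le1 .
$$
This also holds if $N=0$, because then $W=0\le y$. For a fixed path, $e^{2\eta X}$ is a product with one such factor for each live $(t,h)$. Integrating the factors in reverse order proves the first claim.

Next,
$$
\mathbb E[y-W\mid\mathcal G_{t,h}]=\frac{\eta y}{N+\eta}\le\frac{\eta\vee1}{N+1}.
$$
Here $N\sim\mathrm{Bin}(B,d)$, where $d=d_h^\mu(s,a)$ and $B+1>K/(2H-1)$. By (F3),
$$
\mathbb E\frac1{N+1}\le\min\Big\{1,\frac{2H-1}{Kd}\Big\}\le\frac{2H}{1+Kd}.
$$
Summing over the $H$ rounds proves the second claim. ∎

### B.2 Proof of Theorem 3.1

Lemma A.1(ii) and (iii) give
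$$
\operatorname{SubOpt}(\widehat\pi)\le2\operatorname{SubOpt}(\pi)-2\sum_{h,s,a}d_h^\pi(s,a)\xi_h(s,a)+\eta^{-1}\mathbb E_{\pi^\star}[e^{2\eta X}-1].
$$
Take expectations over the data and apply Lemma B.1. The last term has nonpositive mean, and the middle term has mean at most $4(\eta\vee1)H^2\Sigma^\pi$. Choosing $\pi=\pi^\star$ gives the second assertion. ∎

## C Proofs for Algorithm 2

For each triple, define the deterministic quantities
$$
n_h(s,a):=HB\,d_h^\mu(s,a),\qquad\beta_h(s,a):=\frac{16H\kappa}{1+n_h(s,a)},\qquad\text{where }\kappa:=\Lambda+H\theta .
$$
For a path, put $U=\sum_h(1+n_h)^{-1}$ and $\bar\beta=\sum_h\beta_h=16H\kappa U$.

### C.1 Lemma for Theorem 4.1

**Lemma C.1.** *There is a decomposition $\xi_h=\zeta_h-b_h$ with $0\le b_h\le H$ such that, along every fixed path:*

*(a) $\mathbb E\exp\big(\sum_h\lambda_h(\zeta_h-b_h/2)\big)\le1$ for all deterministic $\lambda_h\in[0,\theta]$.*

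*(b) $\big\|\sum_h\alpha_h\zeta_h\big\|_{4p}^2\le cpH^2U$ for all deterministic $\alpha_h\in[0,1]$.*

*(c) $\|(b_h-\beta_h)_+\|_{4p}\le\min\{1,\beta_h\}$ for every $h$.*

*Proof.* **The decomposition.** For an inactive triple, $\widehat Q=0$. In this case set $\zeta=0$ and $b=r_h+\mathbb P_h\widehat V_{h+1}$.

Now fix an active triple, suppress it in the notation, and put $\nu=q/\ell\ge\widehat n/(4H)$. Window $j\ge1$ consists of rounds $j\ell,\dots,(j+1)\ell-1$. Its estimate is added in rounds $(j+1)\ell-1,\dots,(j+2)\ell-2$. Let $m_j\le\ell$ count those of the latter rounds that lie in $[H]$. Then
$$
H-2(\ell-1)\le\sum_jm_j\le H .
$$
We consider only windows with $m_j\ge1$, all of which are completed.

Let $N_j\le q$ be the number of targets used in window $j$. Each has conditional mean $y_j$, the average of the quantities $y_h^i$ in (3) over $(j-1)\ell<i\le j\ell$. Each enters $\widehat Q$ with weight
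$$
\omega_j=\frac{m_j}{q+\ell\theta}\le\frac1{\nu+\theta}.
$$
Define
$$
\overline Q=\sum_j\omega_jN_jy_j,\qquad\zeta=\widehat Q-\overline Q,\qquad b=r_h+\mathbb P_h\widehat V_{h+1}-\overline Q .
$$
Thus $\xi=\zeta-b$, and $\zeta$ is the sum of $\omega_j(Y-y_j)$ over the targets $Y$ that are used. Lemma A.2 gives $b\le H$.

The sum $\sum_jm_jy_j$ is a combination of $y_h^1,\dots,y_h^H$ with coefficients in $[0,1]$ that total $\sum_jm_j$. Therefore
$$
0\le r_h+\mathbb P_h\widehat V_{h+1}-\sum_jm_jy_j\le2(\ell-1).
$$
Also $\omega_jN_j\le m_j\nu/(\nu+\theta)$, with equality when $N_j=q$. These two observations give
$$
\frac\theta\nu\,\overline Q\ \le\ b\ \le\ 2(\ell-1)+\frac{H\theta}\nu+\sum_jm_j\mathbf 1\{N_j<q\}.\tag{4}
$$

**Part (a).** Condition on the pilot. Reveal the remaining data one trajectory at a time, and one step at a time within each trajectory. Just before a next state is revealed, we know whether the transition will be used. If it will, we also know its weight $\omega_j$, its target function and its conditional mean $y_j$.

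For a target used at the $h$-th triple of the fixed path, put $x=\lambda_h\omega_j\le\theta/(\nu+\theta)$. By (F2),
$$
\log\mathbb E\big[e^{x(Y-y_j)}\mid\text{past}\big]\le xy_j\,\frac x{2-x}\le\lambda_h\omega_jy_j\,\frac\theta{2\nu}.
$$
The product of $\exp\{x(Y-y_j)-\lambda_h\omega_jy_j\theta/(2\nu)\}$ over all targets used on the path is therefore a supermartingale. At step $h$, the subtracted terms sum to $\lambda_h\theta\overline Q/(2\nu)$. By (4), this is at most $\lambda_hb_h/2$, which proves (a).

**Part (b).** Put $u=H/(\nu+\theta)$ for an active triple and $u=0$ otherwise. This quantity is determined by the pilot, and $\sum_jq\omega_j^2\le u$. The same filtration and the second part of (F2) give, for all real $\lambda$,
$$
\mathbb E\Big[e^{\lambda\sum_h\alpha_h\zeta_h}\Bigm|\text{pilot}\Big]\le e^{\lambda^2\sum_hu_h/8}.
$$
Applying (F4) conditionally and then averaging gives $\|\sum_h\alpha_h\zeta_h\|_{4p}^2\le cp\sum_h\|u_h\|_{2p}$.

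We always have $u\le H/\theta\le H^2/(8p)$. If $\widehat n\ge n/2$, we also have $u\le8H^2/n$. Since $\widehat n$ is binomial with mean $n$, (F3) yields
$$
\|u\|_{2p}\le\min\Big\{\frac{H^2}8,\frac{8H^2}n\Big\}+\frac{H^2}{8p}e^{-n/(16p)}\le\frac{11H^2}{1+n}.
$$
This proves (b).

**Part (c).** If $1+n\le16\kappa$, then $b\le H\le\beta$ and the claim is trivial. Otherwise $n\ge15\Lambda$. By (F3), the event $\mathcal E=\{n/2\le\widehat n\le2n\}$ fails with probability at most $2e^{-n/8}$.

On $\mathcal E$ we have $\widehat n\ge2\Lambda$. Some power of two lies in $(H/2,H]$, so the triple is active. Minimality of $\ell$ gives $\ell-1\le2H\Lambda/\widehat n$, and hence
$$
2(\ell-1)+\frac{H\theta}\nu\le\frac{4H\kappa}{\widehat n}\le\frac{8H\kappa}n\le\beta .
$$
By (4), $(b-\beta)_+\le\sum_jm_j\mathbf 1\{N_j<q\}$ on $\mathcal E$.

Condition on a pilot in $\mathcal E$. The number of visits in a window is binomial with mean $\ell n/H\ge\ell\widehat n/(2H)$. This mean is at least $z:=\max\{\Lambda/2,n/H\}$. If $N_j<q$, the number of visits is less than $\ell\widehat n/(4H)$, and so less than half of its mean. This has probability at most $e^{-z/8}$.

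Use Minkowski's inequality on $\mathcal E$ and the bound $b\le H$ off $\mathcal E$. Since $n\ge z$, we obtain $\mathbb E(b-\beta)_+^{4p}\le3H^{4p}e^{-z/8}$. As $z\ge\Lambda/4+n/(2H)$,
$$
\|(b-\beta)_+\|_{4p}\le2He^{-\Lambda/(128p)}e^{-n/(64pH)}=e^{-n/(64pH)}\le\min\Big\{1,\frac{64pH}{1+n}\Big\}\le\min\{1,\beta\}.
$$
∎

### C.2 Proof of Theorem 4.1

First suppose that $K<3H$. No triple is active, so $\widehat\pi=\pi^{\rm ref}$. Applying (F1) and (F2) to the total reward, which lies in $[0,H]$, gives $\operatorname{SubOpt}(\pi^{\rm ref})\le\eta H^2/8$. Since $\Sigma^{\pi^\star}\ge H/(1+K)\ge1/3$, the theorem holds in this case.

Now let $K\ge3H$. Then $HB\ge K/6$, so $\mathbb E_{\pi^\star}U\le6\Sigma^{\pi^\star}$. For weights $g_h$ as in Lemma A.1(iv), put
$$
X_g=\sum_hg_h\xi_h,\qquad\Phi=e^{2\eta X}-1-2\eta X_g+2\eta H(1-g_H).
$$
Lemma A.1(ii) and (iv) give $0\le\eta\operatorname{SubOpt}(\widehat\pi)\le\mathbb E_{\pi^\star}\Phi$. By Minkowski's inequality,
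$$
\eta\|\operatorname{SubOpt}(\widehat\pi)\|_p\le\mathbb E_{\pi^\star}\|\Phi_+\|_p .\tag{5}
$$
We will choose weights that do not depend on the data such that, for every fixed path,
$$
\|\Phi_+\|_p\le c\,\eta^2pH^2U+c\min\{1,\eta H\}\,\eta\bar\beta .\tag{6}
$$

**Case 1: $\eta H\ge1$.** Take $g_h=1$, so that $\Phi=\psi(2\eta X)$. Write $X=M-\sum_hb_h$, where $M=\sum_h\zeta_h$. We have $\min\{M,0\}-\sum_hb_h\le X\le M$. Apply (F5), using the left inequality when $X\le0$ and the right one when $X>0$. This gives
$$
\Phi\le2\eta\sum_hb_h+2\eta^2M^2\big(1+e^{2\eta X}\big).
$$
Lemma C.1(c) gives $\|\sum_hb_h\|_p\le2\bar\beta$. Since $4p\eta\le\theta$, Lemma C.1(a) gives $\|e^{2\eta X}\|_{2p}\le1$. Hölder's inequality and Lemma C.1(b) then give $\|M^2(1+e^{2\eta X})\|_p\le2\|M\|_{4p}^2\le cpH^2U$. This proves (6).

**Case 2: $\eta H<1$.** Take $g_h=\prod_{t\le h}(1+16\eta\beta_t)^{-1}$ and put $w_h=1-g_h$. Since $g_{h-1}-g_h=16\eta g_h\beta_h$,
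$$
w_h=16\eta\sum_{t\le h}g_t\beta_t,\qquad0<w_H\le\min\{1,16\eta\bar\beta\}.\tag{7}
$$
Split $b_h=b_h^\circ+b_h'$, where $b_h^\circ=\min\{b_h,\beta_h\}$ and $b_h'=(b_h-\beta_h)_+$. Define
$$
v=2\eta\sum_hg_hb_h^\circ,\qquad Z=\sum_hw_h\Big(\zeta_h-\frac{b_h}2\Big),\qquad x=2\eta(X_g+Z_+)+v .
$$
By (7), $0\le v\le1/8$ and
$$
\eta\sum_hw_hb_h\ge16\eta^2\sum_h\sum_{t\le h}(g_tb_t^\circ)(g_hb_h^\circ)\ge2v^2 .
$$
Since $X=X_g+Z-\frac12\sum_hw_hb_h$, it follows that $2\eta X\le x-v-2v^2$. Convexity of the exponential, and the inequality $e^{-y-y^2}\le1-y$ for $0\le y\le1/2$, give
$$
e^{2\eta X}\le\tfrac12e^{2x}+\tfrac12e^{-2v-4v^2}\le\tfrac12e^{2x}+\tfrac12-v .
$$
Substitute this and $-2\eta X_g=-x+v+2\eta Z_+$ into $\Phi$. The terms in $v$ cancel, and (F5) yields
$$
\Phi\le\tfrac12\psi(2x)+2\eta Z_++2\eta Hw_H\le x^2(1+e^{2x})+2\eta Z_++2\eta Hw_H .\tag{8}
$$

We bound the random quantities in (8) in turn. First, Lemma C.1(a) with $\lambda_h=\theta w_h/w_H$, together with (F4), gives
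$$
\|Z_+\|_p\le pw_H/\theta\le Hw_H .
$$

Second, $e^{2x}\le e^{1/4}(e^{4\eta X_g}+e^{4\eta(X_g+Z)})$. Here $X_g\le\sum_hg_h(\zeta_h-b_h/2)$ and $X_g+Z\le\sum_h(\zeta_h-b_h/2)$. Since $8p\eta\le\theta$, Lemma C.1(a) gives $\|1+e^{2x}\|_{2p}\le4$.

Third, $x=2\eta\big(\sum_hg_h(\zeta_h-b_h')+Z_+\big)$ and $Z_+\le|\sum_hw_h\zeta_h|$. Lemma C.1(b) and (c) therefore give
$$
\|x\|_{4p}^2\le c\eta^2\Big(pH^2U+\Big(\sum_h\min\{1,\beta_h\}\Big)^2\Big)\le c\eta^2\big(pH^2U+H\bar\beta\big).
$$
Inserting these bounds and (7) into (8), and applying Hölder's inequality, proves (6).

**Combining the bounds.** We have $\kappa\le cp(1+\eta H)\varphi$ and $\min\{1,\eta H\}(1+\eta H)\le2\eta H$. Thus the right side of (6) is at most $cp\varphi\eta^2H^2U$. By (5),
$$
\|\operatorname{SubOpt}(\widehat\pi)\|_p\le cp\varphi\eta H^2\,\mathbb E_{\pi^\star}U\le cp\varphi\eta H^2\Sigma^{\pi^\star}.
$$
By Markov's inequality, $\operatorname{SubOpt}(\widehat\pi)$ exceeds $e$ times this bound with probability at most $e^{-p}$. The remaining assertions follow from $\Sigma^{\pi^\star}\le HSAC_\eta^\star/K$. ∎

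## D Proof of Theorem 4.2

We use Assouad's method.

**The instances.** Put $m=\lfloor H/2\rfloor\ge H/3$, $L=H-m-1\ge H/4$, $S'=S-3\ge S/4$ and $A'=\lfloor A/2\rfloor\ge A/3$. Define $\Delta>0$ and $z$ by
$$
\Delta^2=\min\Big\{\frac{CmS'A}{128K},\ \frac1{16},\ \frac1{9\eta^2L^2}\Big\},\qquad z=\eta L\Delta\le\frac13 .
$$
The states are an initial state $o$, absorbing states $+$ and $-$, and $S'$ test states. The reward is one in state $+$ at steps $h\ge m+2$, and zero otherwise.

At step 1, the first $\lceil A/2\rceil$ actions *enter*, and the others lead to $-$. After entering, the process moves from $o$ at step $h\in[m]$ to a uniformly chosen test state with probability $1/(m+1-h)$, and otherwise stays in $o$. It thus visits exactly one test state, at a uniformly distributed step in $\{2,\dots,m+1\}$.

An instance is indexed by signs $\sigma_e\in\{\pm1\}$, one for each $e=(h,i,j)\in\{2,\dots,m+1\}\times[S']\times[A']$. In test state $i$ at step $h$, actions $2j-1$ and $2j$ lead to $+$ with probabilities $\frac12+\sigma_e\Delta$ and $\frac12-\sigma_e\Delta$, respectively. If $A$ is odd, the last action does so with probability $\frac12$. Otherwise the next state is $-$. Transitions that cannot be reached are arbitrary.

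At step 1, the behavior policy enters with probability $2/C$ and is uniform within each of the two groups of actions. Elsewhere it is uniform.

**Coverage.** At a test state, the normalizer $Z=2A'\cosh z+A-2A'\in[A,A\cosh z]$ does not depend on $\sigma$. Hence neither does the optimal value of that state. The optimal policy takes action $2j-1$ with probability $e^{z\sigma_e}/Z$, and takes every action with probability at most $2/A$.

It follows that $\pi^\star$ enters with a probability $\varrho\ge1/2$ that does not depend on $\sigma$. It is uniform within the two groups at step 1, and uniform at all later non-test states. Every path therefore has likelihood ratio
$$
\frac{P^{\pi^\star}(\tau)}{P^\mu(\tau)}\le\max\Big\{\frac C2\cdot2,\ \frac{1/2}{1-2/C}\Big\}=C .
$$
Thus Assumption 2.1 holds.

**Reduction to testing.** For $e=(h,i,j)$, let $\widehat x_e$ be the probability that the output policy visits test state $i$ at step $h$ and takes action $2j-1$. Under $\pi^\star$, this probability is $x_0e^{z\sigma_e}$, where $x_0=\varrho/(mS'Z)$. These events are disjoint, and KL divergence dominates squared Hellinger distance. Lemma A.1(i) and data processing therefore give
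$$
\eta\operatorname{SubOpt}(\widehat\pi)\ge\sum_e\Big(\sqrt{\widehat x_e}-\sqrt{x_0}\,e^{z\sigma_e/2}\Big)^2 .
$$
Let $\widehat\sigma_e$ be the sign for which $\sqrt{x_0}\,e^{z\widehat\sigma_e/2}$ is closest to $\sqrt{\widehat x_e}$. Each incorrect sign contributes at least $x_0\sinh^2(z/2)\ge x_0z^2/4$ to the sum.

Flipping one sign changes the transitions at two triples. A behavior trajectory visits one of them with probability $4/(CmS'A)$. By the chain rule, the KL divergence between the two dataset laws is
$$
\frac{4K}{CmS'A}\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{64K\Delta^2}{CmS'A}\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, each sign is therefore estimated incorrectly with probability at least $1/4$.

There are $mS'A'$ signs, and $mS'A'x_0=\varrho A'/Z\ge1/7$. The expected suboptimality, averaged over $\sigma$, is consequently at least
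$$
\frac{z^2}{112\,\eta}=\frac{\eta L^2\Delta^2}{112}\ge c_0\min\Big\{\frac{\eta H^3SAC}K,\ \eta H^2,\ \frac1\eta\Big\}.
$$
Some instance attains at least this average. ∎
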